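\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\IR}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\lawto}{\stackrel{Law}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\Cs}{Cs\"org\H{o}}

\begin{document}

\title{Weak Convergence of Randomized Empirical Processes via a Duplicated Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_N$ be a random sample from a continuous distribution, and weight
each observation by the number of times its label turns up in $m_N$ draws with
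replacement. \Cs\ (2018) showed that, conditionally on these weights, the resulting
empirical processes converge weakly to a Brownian bridge, in probability, if
$N,m_N\to\infty$ and $m_N=o(N^2)$. We give a short proof of this theorem by applying
the same weights to two independent samples. The proof uses no limit theorem for
weighted empirical processes, no bound on the largest weight and no moments of the
multinomial distribution. It also shows that the condition $m_N=o(N^2)$ can be dropped.
\end{abstract}

\section{Introduction}\label{intro}

Let $X_1,X_2,\ldots$ be i.i.d.\ observations with distribution function $F$. For each
$N\ge1$, draw $m=m_N$ labels $I_1,\ldots,I_m$ uniformly from $\{1,\ldots,N\}$,
independently of each other and of the observations. The counts
$w_i=w_i^{(N)}:=\#\{j: I_j=i\}$ form a multinomial vector with parameters
$(m;1/N,\ldots,1/N)$. This is the \emph{virtual resampling} scheme of \Cs\ (2018), in
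which $F$ and the empirical distribution function $F_N$ of a possibly very large
sample are both estimated by $F_{m,N}$, where
\[
F_N(x):=\frac1N\sum_{i=1}^N\one(X_i\le x),\qquad
F_{m,N}(x):=\frac1m\sum_{i=1}^N w_i\one(X_i\le x),\qquad x\in\IR .
\]

Given $\theta\in\IR$, put
\begin{equation}\label{coef}
\sigma_N:=\Big(\frac1m+\frac{(1-\theta)^2}{N}\Big)^{1/2},\qquad
c_i:=\frac1{\sigma_N}\Big(\frac{w_i}m-\frac\theta N\Big),\qquad
S_N:=\Big(\sum_{i=1}^Nc_i^2\Big)^{1/2}.
\end{equation}
We study the randomized empirical process
\begin{align}
\tilde\beta_{m,N}(x,\theta)&:=\sum_{i=1}^Nc_i\big(\one(X_i\le x)-F(x)\big)\label{tbeta}\\
&\phantom{:}=\sqrt{\frac{Nm}{N+m(1-\theta)^2}}\,
\Big(F_{m,N}(x)-F(x)-\theta\big(F_N(x)-F(x)\big)\Big)\nonumber
\end{align}
and its self-normalized version
\begin{equation}\label{beta}
\beta_{m,N}(x,\theta):=\tilde\beta_{m,N}(x,\theta)/S_N ,
\end{equation}
with $0/0:=0$. These are the processes $\tilde\beta^{(3)}_{m_N,N}$ and
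$\beta^{(3)}_{m_N,N}$ of \Cs\ (2018). His Theorem~1 states that, given the weights,
both converge weakly to a Brownian bridge in probability, provided that $F$ is
continuous, $N,m_N\to\infty$ and $m_N=o(N^2)$. The cases $\theta=1$ and $\theta=0$
give confidence bands for $F_N$ and $F$, respectively.

\medskip
\noindent{\bf Notations.} We write $P_w$ and $E_w$ for probability and expectation
with respect to the weights, and $P_{X|w}$ and $E_{X|w}$ when conditioning on
$(w_1,\ldots,w_N)$. Plain $P$ and $E$ refer to the joint law of all the variables
involved, including auxiliary ones.

\begin{remark}
The only earlier proof that we know of is the original one. It freezes the weights and
applies, along subsequences, the weak convergence theorem for empirical processes with
deterministic weights (Corollary 2.2.2 of Koul (2002)). Two estimates are then needed.
The first, $\max_ic_i^2/S_N^2\to0$, is built on Lemma 5.2 of \Cs, Martsynyuk and
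Nasari (2014). The second, the concentration of $S_N$, comes from fourth order and
mixed moments of the multinomial law. The condition $m_N=o(N^2)$ is used in both.
\end{remark}

Our approach is to condition on the observations instead, since the resampled values
are then simply i.i.d. We return to conditioning on the weights only in the last
step, by writing the square of a conditional expectation as an unconditional
expectation over two independent samples that share their weights. A single central
limit theorem for real random variables supplies the finite dimensional limits, the
asymptotic independence of the two copies, and the convergence $S_N\to1$.

\begin{remark}
The ingredients are known, and our contribution is to combine them in this way. The
duplication device is due to Hoeffding (1952); for a general form see Lemma 4.1 of
D\"umbgen and Del Conte-Zerial (2013). The proof of their Theorem 2.1 also recovers a
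random Euclidean norm from a Gaussian projection, as we do for $S_N$. Closest to our
setting, B\"ucher and Kojadinovic (2019) use Hoeffding's device with one sample and two
sets of bootstrap weights, in order to condition on the data. We interchange these
roles. Lemma \ref{clt} below is an unconditional variant of the bootstrap central limit
theorem of Bickel and Freedman (1981), and the representation (\ref{rep}) is standard
in bootstrap theory (cf.\ the same paper and Section 23.1 of Shorack and Wellner
(1986)). For the bootstrap mean, Arenal-Guti\'errez and Matr\'an (1996) go in the
direction opposite to ours, from conditioning on the weights to conditioning on the
data, by means of zero-one laws.
\end{remark}

Section \ref{results} states the theorem and its consequences, and Section
\ref{proofs} contains the proof. For completeness, the Appendix verifies two classical
facts.

\section{Weak convergence conditionally on the weights}\label{results}

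Let $F$ be continuous, with left continuous inverse $F^{-1}$. Then the variables
$U_i:=F(X_i)$ are i.i.d.\ uniform on $(0,1)$ and, almost surely,
\begin{equation}\label{Z}
\tilde\beta_{m,N}(F^{-1}(t),\theta)=\sum_{i=1}^Nc_i\big(\one(U_i\le t)-t\big)=:Z_N(t),
\qquad 0\le t\le1 .
\end{equation}
We equip $D=D[0,1]$, and likewise $D[0,T]$, with the supremum norm $\|\cdot\|$ and the
$\sigma$-field $\calD$ generated by the coordinate maps. Throughout, $B$ is a Brownian
bridge on $[0,1]$.

\begin{thm}\label{main}
Let $F$ be continuous and $\theta\in\IR$. Let $N\to\infty$ and $m=m_N\to\infty$, at any
relative rate. Then, under $P_{X|w}$,
\begin{align}
\beta_{m,N}(F^{-1}(\cdot),\theta)&\lawto B\ \text{ on }(D,\calD,\|\cdot\|),
\quad\text{in probability }P_w,\label{conv1}\\
\tilde\beta_{m,N}(F^{-1}(\cdot),\theta)&\lawto B\ \text{ on }(D,\calD,\|\cdot\|),
\quad\text{in probability }P_w.\label{conv2}
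\end{align}
More precisely, if $\xi_N$ denotes either of these two processes, then
\begin{equation}\label{L2}
E_w\big(E_{X|w}h(\xi_N)-Eh(B)\big)^2\to0
\end{equation}
for every bounded $\calD$-measurable $h:D\to\IR$ that is $\|\cdot\|$-continuous at
almost every path of $B$.
\end{thm}

\begin{remark}\label{subseq}
Weak convergence in probability means that $E_{X|w}h(\xi_N)\to Eh(B)$ in probability
$P_w$ for each bounded, continuous, $\calD$-measurable $h$. Thus (\ref{L2}) contains
(\ref{conv1}) and (\ref{conv2}). An equivalent formulation is that every subsequence
has a further subsequence along which the conditional laws converge weakly for almost
all weights (cf.\ the Appendix).
\end{remark}

\begin{remark}
The proof is unchanged if $\theta$ varies with $N$. It also covers an arbitrary $F$.
In that case we may take $X_i=F^{-1}(U_i)$, so that
$\tilde\beta_{m,N}(x,\theta)=Z_N(F(x))$. Composition with $F$ does not increase
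supremum distances, and so both processes have the limit $B(F(\cdot))$.
\end{remark}

Taking $h=\one(g\le y)$ in (\ref{L2}) gives Corollaries 2.1 and 2.2 of \Cs\ (2018), on
which his confidence bands and tests rest, for all resample sizes $m_N\to\infty$.

\begin{corollary}
In the setting of Theorem \ref{main}, let $g:D\to\IR$ be $\calD$-measurable and
continuous at almost every path of $B$, and let $P(g(B)=y)=0$. Then
\[
P_{X|w}\big(g(\xi_N)\le y\big)\to P\big(g(B)\le y\big)\quad\text{in probability }P_w,
\]
and $P(g(\xi_N)\le y)$ has the same limit.
\end{corollary}

\section{Proofs}\label{proofs}

Put $\osc(f,\delta):=\sup_{|s-t|\le\delta}|f(s)-f(t)|$. A sequence of processes
$\zeta_n$ is \emph{asymptotically equicontinuous} if
\[
\lim_{\delta\downarrow0}\,\limsup_{n\to\infty}\,
P\big(\osc(\zeta_n,\delta)>\varepsilon\big)=0\qquad\text{for all }\varepsilon>0 .
\]
The ordinary uniform empirical processes have this property. This is part of the
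theorem of Donsker (1952), and a direct proof in a few lines is recalled in the
Appendix. We use the textbook criterion for weak convergence in the following form
(Theorems V.3 and IV.12 of Pollard (1984)).

\begin{thm}\label{crit}
Let $\zeta_n$ be asymptotically equicontinuous processes with paths in $D[0,T]$, whose
finite dimensional distributions converge to those of a process $\zeta$ with continuous
paths. Then $EH(\zeta_n)\to EH(\zeta)$ for every bounded $\calD$-measurable functional
$H$ that is $\|\cdot\|$-continuous at almost every path of $\zeta$.
\end{thm}

We need two lemmas. Both concern the unconditional law $P$, as $N,m\to\infty$.

\begin{lemma}\label{clt}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ and independent of the labels, with $EY_1=0$,
$EY_1^2=v\ge0$ and $E|Y_1|^3<\infty$. Then $\sum_{i=1}^Nc_iY_i\dto\mathcal N(0,v)$.
\end{lemma}

\begin{lemma}\label{tight}
The processes $Z_N$ of (\ref{Z}) are asymptotically equicontinuous.
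\end{lemma}

\subsection*{Proof of Theorem \ref{main}}

First apply Lemma \ref{clt} to standard normal $Y_i$. Given the weights,
$\sum c_iY_i$ is $\mathcal N(0,S_N^2)$, so convergence of characteristic functions
reads $E_w\,e^{-s^2S_N^2/2}\to e^{-s^2/2}$. The cases $s^2=2$ and $s^2=4$ give
$E_w(e^{-S_N^2}-e^{-1})^2\to0$, whence
\begin{equation}\label{S}
S_N\to1\quad\text{in probability }P_w .
\end{equation}

Next let $U_1',U_2',\ldots$ be a second uniform sample, independent of everything else.
Define $Z_N'$ from it as in (\ref{Z}), with the \emph{same} coefficients $c_i$, and let
$B'$ be a Brownian bridge independent of $B$. For $f,g\in D$ with $f(1)=g(0)=0$, let
$f\oplus g\in D[0,2]$ be the path $f$ followed by the path $g$.

A linear combination $\sum_k\big(\lambda_kZ_N(t_k)+\lambda_k'Z_N'(t_k)\big)$ equals
$\sum_ic_iY_i$, where
\[
Y_i=\sum_k\Big(\lambda_k\big(\one(U_i\le t_k)-t_k\big)
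+\lambda_k'\big(\one(U_i'\le t_k)-t_k\big)\Big).
\]
These $Y_i$ are i.i.d., bounded and centered, and their variance is that of
$\sum_k\big(\lambda_kB(t_k)+\lambda_k'B'(t_k)\big)$. By Lemma \ref{clt} and the
Cram\'er--Wold device, the finite dimensional distributions of $Z_N\oplus Z_N'$ converge
to those of $B\oplus B'$. Moreover, $Z_N\oplus Z_N'$ is asymptotically equicontinuous by
Lemma \ref{tight}, since $\osc(f\oplus g,\delta)\le\osc(f,\delta)+\osc(g,\delta)$. By
(\ref{S}), both properties survive division by $S_N$. Hence Theorem \ref{crit} applies
to $\xi_N\oplus\xi_N'$, where $(\xi_N,\xi_N')$ is either $(Z_N,Z_N')$ or
$(Z_N/S_N,Z_N'/S_N)$.

Finally, let $h$ be as in (\ref{L2}), and subtract a constant so that $Eh(B)=0$. Given
the weights, $\xi_N$ and $\xi_N'$ are independent and identically distributed.
Therefore Theorem \ref{crit}, with $H(f):=h(f|_{[0,1]})\,h(f(1+\cdot))$, yields
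\[
E_w\big(E_{X|w}h(\xi_N)\big)^2=E\big(h(\xi_N)h(\xi_N')\big)\to
E\big(h(B)h(B')\big)=0 .
\]
This is (\ref{L2}). \hfill$\square$

\medskip
Both lemmas come from one identity. For real $y_1,\ldots,y_N$ with average $\bar y$,
definition (\ref{coef}) and the relation $\sum_iw_iy_i=\sum_jy_{I_j}$ give
\begin{equation}\label{split}
\sum_{i=1}^Nc_iy_i=\frac a{\sqrt m}\sum_{j=1}^m(y_{I_j}-\bar y)+b\sqrt N\,\bar y,
\qquad a:=\frac1{\sigma_N\sqrt m},\quad b:=\frac{1-\theta}{\sigma_N\sqrt N}.
\end{equation}
The numbers $a$ and $b$ depend on $N$, but we use only that $a^2+b^2=1$.

\subsection*{Proof of Lemma \ref{clt}}

Recall the estimate behind the usual proof of the central limit theorem. If
$\eta_1,\ldots,\eta_n$ are i.i.d.\ and centered, and $|u|\le1$, then Taylor's formula
and the inequality $|z_1^n-z_2^n|\le n|z_1-z_2|$ for $|z_1|,|z_2|\le1$ give
\begin{equation}\label{taylor}
\Big|E\exp\Big(\frac{\ii u}{\sqrt n}\sum_{j=1}^n\eta_j\Big)
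-\exp\Big(-\frac{u^2}2E\eta_1^2\Big)\Big|\le\frac{C\,E|\eta_1|^3}{\sqrt n},
\end{equation}
with an absolute constant $C$.

Given $Y=(Y_1,\ldots,Y_N)$, the variables $Y_{I_j}-\bar Y$, $1\le j\le m$, are i.i.d.\
and centered. By the strong law of large numbers, almost surely their variance
$N^{-1}\sum_i(Y_i-\bar Y)^2$ tends to $v$ and their third absolute moment
$N^{-1}\sum_i|Y_i-\bar Y|^3$ stays bounded. So, with $T_N:=\sum_ic_iY_i$, (\ref{split})
and (\ref{taylor}) give
\[
E\big(e^{\ii T_N}\,\big|\,Y\big)=e^{-a^2v/2}\,e^{\ii b\sqrt N\,\bar Y}+o(1)
\qquad\text{almost surely}.
\]
Take expectations, using bounded convergence, and apply (\ref{taylor}) to
$Y_1,\ldots,Y_N$. This gives
\[
Ee^{\ii T_N}=e^{-a^2v/2}e^{-b^2v/2}+o(1)=e^{-v/2}+o(1).
\]
Replacing $Y_i$ by $sY_i$ shows that $Ee^{\ii sT_N}\to e^{-s^2v/2}$ for every real $s$.
\hfill$\square$

\subsection*{Proof of Lemma \ref{tight}}

Let $G_N$ be the empirical distribution function of $U_1,\ldots,U_N$, and put
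$\alpha_N(t):=\sqrt N(G_N(t)-t)$. Let $\gamma_m$ be the empirical process of an
independent uniform sample $V_1,\ldots,V_m$. Given the $U_i$, the variables $U_{I_j}$
are i.i.d.\ with distribution function $G_N$, and so are the variables $G_N^{-1}(V_j)$.
Also, $G_N^{-1}(V_j)\le t$ if and only if $V_j\le G_N(t)$. Hence (\ref{split}) with
$y_i=\one(U_i\le t)-t$ shows that, as processes,
\begin{equation}\label{rep}
Z_N\deq a\,\gamma_m\circ G_N+b\,\alpha_N .
\end{equation}
If $\sup_t|G_N(t)-t|\le\delta$, then $|s-t|\le\delta$ implies
$|G_N(s)-G_N(t)|\le3\delta$. As $|a|,|b|\le1$, it follows that
\begin{align*}
P\big(\osc(Z_N,\delta)>2\varepsilon\big)\le{}&
P\big(\osc(\gamma_m,3\delta)>\varepsilon\big)
+P\big(\osc(\alpha_N,\delta)>\varepsilon\big)\\
&+P\big(\sup\nolimits_t|G_N(t)-t|>\delta\big).
\end{align*}
Let $N,m\to\infty$ and then $\delta\downarrow0$. The first two terms vanish because
$\gamma_m$ and $\alpha_N$ are ordinary uniform empirical processes, and the third
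vanishes by the Glivenko--Cantelli theorem. \hfill$\square$

\section{Appendix: Two classical facts}

The two arguments below are standard and do not involve the resampling scheme.

\medskip
\noindent{\bf Equicontinuity of the uniform empirical process.}
For uniform $U$, the process $(\one(U\le t)-t)/(1-t)=1-\one(U>t)/(1-t)$, $0\le t<1$, is
a martingale. By independence, so is $\alpha_n(t)/(1-t)$. Let $\delta=1/k$ with an
integer $k\ge2$. Since $E\alpha_n(\delta)^4\le3\delta^2+\delta/n$, Doob's maximal
inequality gives
\[
P\Big(\sup_{t\le\delta}|\alpha_n(t)|>\varepsilon\Big)\le
16\,\varepsilon^{-4}(3\delta^2+\delta/n).
\]
The $k$ processes $\alpha_n(j\delta+\cdot)-\alpha_n(j\delta)$, $0\le j<k$, have the
same law on $[0,\delta]$. Thus
$P(\osc(\alpha_n,\delta)>3\varepsilon)\le16\,\varepsilon^{-4}(3\delta+1/n)$, which
proves asymptotic equicontinuity.

\medskip
\noindent{\bf The subsequence formulation in Remark \ref{subseq}.}
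This formulation clearly implies convergence in probability for each $h$. For the
converse, consider the functionals $f\mapsto(q-r\|f-g\|)^+$, with $q,r$ positive
rationals and $g$ in a countable dense subset of $C[0,1]$. Their finite maxima form a
countable class $\mathcal H$ of bounded, continuous, $\calD$-measurable functionals. By
diagonalization, any subsequence has a further one along which, outside a single
$P_w$-null set, $E_{X|w}h(\xi_N)\to Eh(B)$ for all $h\in\mathcal H$.

Now let $h>0$ be bounded, continuous and $\calD$-measurable. By continuity, the members
of $\mathcal H$ that lie below $h$ have supremum $h$ at each point of $C[0,1]$. So there
are $h_k\in\mathcal H$ with $h_k\le h$ on $D$ and $h_k\uparrow h$ on $C[0,1]$. Along
the chosen subsequence, and outside the same null set,
\[
\liminf E_{X|w}h(\xi_N)\ge\sup_kEh_k(B)=Eh(B).
\]
For $h$ of arbitrary sign, apply this to $K+h$ and $K-h$ with $K>\sup|h|$.

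\end{document}
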